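# On the optimality of row replication for monotonicity of weighted multiplicative update rules

Claude

*Autonomous unpublished manuscript*

**Abstract**—A multiplicative update (MU) rule that is monotone for nonnegative matrix factorization (NMF) of every size remains monotone under weighting. The known proof replaces an integer weight by that many copies of a row. We show that this growth in size is unavoidable. For the standard MU rules of the αβ-divergences with α ≠ 0 and exponent η, weights can shrink the smallest counterexample to monotonicity only if β = −α, 0 < α < 1 and 1 < η ≤ 1/α. In that range two weighted rows suffice, and we determine exactly how many unweighted rows are needed when the rank is unrestricted. The number is ⌊2/(1−α)⌋ + 1 for η = 1/α and α ≥ 1/2, and for fixed α it grows exponentially in 1/(η−1) as η ↓ 1. Using specially constructed rules for the Hellinger divergence, we also show that replication can be exactly optimal for any vector of coprime integer weights, and that strict monotonicity need not survive weighting.

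## 1. Introduction

Multiplicative update (MU) rules [1] are a standard way to compute nonnegative matrix and tensor factorizations (NMF and NTF). Their basic guarantee is *monotonicity*: updating one factor, with the others fixed, does not increase the criterion. It is usually proved with an auxiliary function, for a suitable exponent η in the rule [1–3].

Ozerov, Duong and Chevallier [4] proved that monotonicity for NMF implies monotonicity for weighted NMF and NTF (WNMF and WNTF). They turn a row of integer weight $b_f$ into $b_f$ unweighted rows, and reach real weights by density. A guarantee for two weighted rows thus rests on a hypothesis about arbitrarily large unweighted matrices. We ask whether a smaller hypothesis would do.

Our main example is the generalized Itakura-Saito (IS) divergence with parameter α. It belongs to the αβ family of Cichocki, Cruces and Amari [5], and it arises from generalized Gaussian models in audio source separation [6]. The basic rule of [5] has η = 1/α, whereas the unconditional guarantees in [5, 6], and the recent one for general tensor models in [7], use η = 1/(1+α). For α ≤ 1, the argument used for the IS divergence in [2, 8] extends to all η ≤ 1. Local stability under larger exponents was studied for β-divergences in [9]. These monotonicity guarantees do not depend on the size of the data. We know of no earlier lower bound for the reduction of [4].

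We make two contributions.

- For 0 < α < 1 and 1 < η ≤ 1/α, we find the exact number of rows up to which the generalized IS rule is monotone at every rank. For example, with α = 1/2 and η = 1.01 it is monotone on all unweighted matrices and tensors with at most $10^{27}$ entries, yet it fails on two weighted rows. For all other standard αβ rules with α ≠ 0, removing weights costs no rows.
- For every vector of at least two positive integer weights with greatest common divisor 1, we construct a rule for which the count $\sum_f b_f$ of [4] cannot be lowered by even one. The same construction shows that the density step cannot preserve strict monotonicity.

Section 2 fixes the setting, section 3 contains the results and proofs, and section 4 concludes.

## 2. Weighted factorizations and sizes of counterexamples

### 2.1. Weighted NMF

WNMF minimizes $\sum_{f,n} b_{fn}\,d(v_{fn}|\hat v_{fn})$, where $\hat{\mathbf V}=\mathbf{WH}$. The factors and weights are nonnegative, and we assume $v_{fn},\hat v_{fn}>0$. By symmetry it is enough to study the update of $\mathbf H$. Both this update and the criterion split over columns, so we consider one column:

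$$C(\mathbf h)=\sum_{f=1}^F b_f\,d(v_f|\hat v_f),\qquad \hat v_f=\sum_{k=1}^K w_{fk}h_k .$$

Write the derivative of $d$ in its second argument as $d'=d'_+-d'_-$, with $d'_\pm\ge0$. The MU rule with exponent η > 0 is

$$h_k\leftarrow r_kh_k,\qquad r_k=\left(\frac{\sum_f b_f\,d'_-(v_f|\hat v_f)\,w_{fk}}{\sum_f b_f\,d'_+(v_f|\hat v_f)\,w_{fk}}\right)^{\eta}.\tag{1}$$

We discard rows of weight zero and components that contribute to no remaining row. Put $p_{fk}=w_{fk}h_k/\hat v_f$, so that $\sum_kp_{fk}=1$. The update multiplies $\hat v_f$ by

$$R_f=\sum\nolimits_k p_{fk}r_k .$$

A *counterexample* is an instance, with any $K$, on which (1) increases $C$. Let $F_{\rm w}$ be the least number of rows of a counterexample. Let $F_{\rm u}$ be the least number when all weights equal 1. Either may be infinite. The theorem of [4] says that $F_{\rm u}<\infty$ if and only if $F_{\rm w}<\infty$. Its proof gives

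$$F_{\rm u}\le\sum\nolimits_f b_f\tag{2}$$

for every counterexample with integer weights.

### 2.2. Weighted NTF

In WNTF, each entry of the approximation is a sum over hidden indices of a product with one entry from each latent factor. We use the following reduction [4, Lemma 1 and proof of Proposition 1]. Fixing the visible indices of one factor selects a slice of the data. The update of that factor splits into independent updates (1), one per slice, whose rows are the entries of the slice.

Define the *effective size* of a vector of positive weights by

$$L(\mathbf b)=\sum\nolimits_f b_f\Big/\min\nolimits_f b_f .$$

For uniform weights it equals $F$. A guarantee for (1) under the condition $L(\mathbf b)\le\Lambda$ therefore holds for every WNTF model whose slices satisfy that condition.

### 2.3. The αβ-divergences

For α ≠ 0, the αβ-divergence [5] is determined by $d(x|x)=0$ and

$$d'(x|y)=\big(y^{\alpha+\beta-1}-x^\alpha y^{\beta-1}\big)/\alpha .$$

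The *standard rule* takes $d'_+$ and $-d'_-$ to be the positive and negative terms of this expression. The case β = −α is the generalized IS divergence

$$d(x|y)=\alpha^{-2}\big[(x/y)^\alpha-\alpha\log(x/y)-1\big].$$

Throughout, $s=1/\eta$ and $\delta=1-s$. For β = −α and α > 0, put $u_f=(v_f/\hat v_f)^\alpha$ and $\psi(x)=(1-x^{-\alpha})/\alpha$. Rule (1) becomes

$$\sum\nolimits_f b_fu_fp_{fk}=r_k^s\sum\nolimits_f b_fp_{fk},\tag{3}$$

and α times the change in $C$ is

$$\Delta=\sum\nolimits_f b_f\big[\log R_f-u_f\psi(R_f)\big].\tag{4}$$

Every row-stochastic matrix $[p_{fk}]$ without zero columns, together with any positive $u_f$, comes from an instance: take $w_{fk}=p_{fk}$, $h_k=1$ and $v_f=u_f^{1/\alpha}$.

## 3. New results on the cost of removing weights

Up to and including proposition 3, we consider the standard rule with

$$\beta=-\alpha,\qquad 0<\alpha<1,\qquad 1<\eta\le1/\alpha,\tag{5}$$

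so that $\alpha\le s<1$. The first step eliminates the rank from the problem.

**Lemma 1.** *Every instance satisfies*

$$\sum_f b_fu_fR_f^{-s}\le\sum_f b_f,\qquad \sum_f b_fu_fR_f^{1-s}\ge\sum_f b_fR_f .$$

*Proof:* Multiply (3) by $r_k^{-s}$, sum over $k$, and apply Jensen's inequality to the convex function $x^{-s}$. For the second inequality, do the same with $r_k^{1-s}$ and the concave function $x^{1-s}$. □

Define $g(x)=x^s\psi(x)$ for $x>0$, and set $g(0)=0$ (also when $s=\alpha$). For $x>0$,

$$g(x)=x^{s-\alpha}\,\frac{x^\alpha-1}{\alpha}\ \ge\ \frac{x^\alpha-1}{\alpha}\ \ge\ \log x .$$

Hence $g\ge-1/\alpha$ and $E(x):=g(x)-\log x\ge0$.

For $0\le m<M$, let ℓ be the affine function that agrees with $g$ at $m$ and $M$, and put

$$J=J(m,M)=\sup_{m<x<M}\big[\log x-\ell(x)\big].$$

Call the pair $(m,M)$ *admissible* if $J>0$. The function $j=\log-\ell$ is concave, with $j(M)=-E(M)\le0$ and $j(m)=-E(m)\le0$, or $j(m)=-\infty$ if $m=0$. So for an admissible pair, $J$ is the maximum of $j$ on all of $(0,\infty)$, it is attained in $(m,M)$, and ℓ has positive slope. Define

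$$\lambda(m,M)=\begin{cases}2+\big(E(m)+E(M)\big)/J,&m>0,\\ 1+E(M)/J,&m=0,\end{cases}\qquad \Lambda=\inf_{\text{admissible}}\lambda(m,M).\tag{6}$$

**Proposition 1 (Exact size threshold).** *Assume (5).*

*(a) If $L(\mathbf b)\le\Lambda$, rule (1) does not increase the criterion, whatever $K$ is.*

*(b) For every integer $F>\Lambda$ there is an unweighted counterexample with $F$ rows and $K=2$. Thus $F_{\rm u}=\lfloor\Lambda\rfloor+1$.*

*(c) $F_{\rm w}=2$, and the two weights can be taken to be $1$ and $\lceil(e^2/\alpha)^{1/\delta}\rceil$.*

*Proof:* (a) Scale the weights so that $\min_f b_f=1$, and let $L=\sum_fb_f$ and $\bar R=\sum_fb_fR_f/L$. Suppose that $\Delta>0$. Put

$$\mu_f=b_fu_fR_f^{-s}/L,\qquad (y,z)=\sum\nolimits_f\mu_f\,\big(R_f,\,g(R_f)\big).$$

Then $\Delta=\sum_fb_f\log R_f-Lz$. Lemma 1 gives $\sum_f\mu_f\le1$ and $y\ge\bar R$.

The point $(y,z)$ therefore lies in the convex hull of the origin and the points $(R_f,g(R_f))$. An edge of the lower boundary of this hull provides $m<M$ in $\{0,R_1,\dots,R_F\}$ with $m\le y\le M$ and $z\ge\ell(y)$. By concavity of the logarithm,

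$$0<\Delta\le L\big[\log y-\ell(y)\big].$$

So $(m,M)$ is admissible. Since ℓ is increasing, $z\ge\ell(\bar R)$, and

$$\Delta\le\sum\nolimits_fb_f\,j(R_f)=LJ-\sum\nolimits_fb_f\big[J-j(R_f)\big].$$

Every bracket in the last sum is nonnegative. Some row has $R_f=M$ and contributes at least $J+E(M)$. If $m>0$, another row contributes at least $J+E(m)$. Hence $0<\Delta\le J\,[L-\lambda(m,M)]$, which gives $L>\Lambda$.

(b) Choose an admissible pair with $\lambda(m,M)<F$. Write the maximizer of $j$ as $x=(1-p)m+pM$ with $0<p<1$. If $m>0$, let $n=F-2$ and use the following rows.

| Number of rows | $(p_{f1},p_{f2})$ | $u_f$ |
|---|---|---|
| 1 | $(1,0)$ | $m^s\,(1+n(1-p))$ |
| $n$ | $(1-p,\,p)$ | ε |
| 1 | $(0,1)$ | $M^s\,(1+np)$ |

If $m=0$, omit the first row and let $n=F-1$. In both cases (3) gives $(r_1,r_2)\to(m,M)$ as ε ↓ 0, so the repeated rows have $R_f\to x$. By (4), Δ tends to $nJ-E(m)-E(M)$ in the first case and to $nJ-E(M)$ in the second. Either limit equals $J\,[F-\lambda(m,M)]>0$.

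(c) With one row, all $r_k$ equal $r=u_1^\eta$ and $\Delta=-b_1E(r)\le0$. Hence $F_{\rm w}\ge2$.

Now take $m=0$ and $M=(e^2/\alpha)^{1/\delta}>e^2$. The slope of ℓ is $g(M)/M\le M^{-\delta}/\alpha=e^{-2}$. Thus $J\ge j(e^2)\ge1$ and $E(M)<M$. In particular Λ is finite, and the construction in (b) works with $n=\lceil M\rceil$. Merge its $n$ identical rows into one row of weight $n$. □

By continuity, the zeros of $\mathbf W$ in these examples can be replaced by small positive numbers. Part (b) also shows that a smallest unweighted counterexample is obtained by replication from at most three weighted rows.

We next evaluate Λ at the two ends of the range of η. The first is the basic rule of [5].

**Proposition 2 (The exponent 1/α).** *If $1/2\le\alpha<1$ and $\eta=1/\alpha$, then $\Lambda=2/(1-\alpha)$.*

*Proof:* Here $\delta=1-\alpha$ and $g(x)=(x^\alpha-1)/\alpha$ for $x>0$.

*Upper bound.* For $m=1-\varepsilon$ and $M=1+\varepsilon$, Taylor expansion gives

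$$E(m)+E(M)=\alpha\varepsilon^2+O(\varepsilon^3),\qquad J\ge j(1)=\delta\varepsilon^2/2+O(\varepsilon^3).$$

Hence $\Lambda\le2+2\alpha/\delta=2/\delta$.

*Admissible pairs with $m>0$.* Write $m=qe^{-t}$ and $M=qe^t$. Put $y=q^\alpha$, $\tau=\alpha t$ and

$$A=\frac{\sinh\tau}{\alpha\sinh t},\qquad B=\frac{\sinh\delta t}{\delta\sinh t},\qquad \sigma=\frac{\sinh\tau}{\tau}.$$

The slope of ℓ is $yA/q$, and $\ell(0)=(\delta yB-1)/\alpha$. Therefore

$$J=\frac\delta\alpha(1+\log y-yB)-\log A,\qquad E(m)+E(M)=\frac2\alpha(y\cosh\tau-1-\log y).$$

The desired inequality $E(m)+E(M)\ge(2\alpha/\delta)J$ is thus equivalent to

$$y(\cosh\tau+\alpha B)-(1+\alpha)(1+\log y)+\frac{\alpha^2}{\delta}\log A\ge0.\tag{7}$$

We use the classical expansions

$$x\coth x-1=\sum_{n\ge1}\frac{2x^2}{x^2+\pi^2n^2},\qquad \log\frac{\sinh x}{x}=\sum_{n\ge1}\log\Big(1+\frac{x^2}{\pi^2n^2}\Big).$$

They show that both functions, divided by $x^2$, decrease on $(0,\infty)$. Since $\delta B=\cosh\tau-\coth t\,\sinh\tau$, the first gives

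$$\frac{\cosh\tau+\alpha B}{\sigma}=\frac{\tau\coth\tau-\alpha^2\,t\coth t}{\delta}\ge\frac{1-\alpha^2}{\delta}=1+\alpha .$$

The second gives $\log A\ge(1-\alpha^{-2})\log\sigma$. So the left side of (7) is at least $(1+\alpha)\big(y\sigma-1-\log(y\sigma)\big)\ge0$.

*Admissible pairs with $m=0$.* The maximizer of $j$ is $M/g(M)<M$, and $J=\log(M/g(M))-1>0$. Hence $M>e$ and $g(M)<M/e$. For $4/3\le\sqrt M\le4$, the assumption α ≥ 1/2 would give

$$g(M)\ge2(\sqrt M-1)\ge3M/8>M/e .$$

So $M>16$ and $y:=M^\alpha>2$. It follows that $\log\frac{\alpha y}{y-1}\le\log2\alpha\le2\alpha-1\le2-1/\alpha$, and

$$J=\frac\delta\alpha\log y+\log\frac{\alpha y}{y-1}-1\le\frac\delta\alpha(\log y-1).$$

Finally, $y+1\ge3\log y$ for all $y>0$, as one checks at the minimum $y=3$ of the difference. Thus

$$E(M)=\frac{y-1-\log y}{\alpha}\ge\frac{2(\log y-1)}{\alpha}\ge\frac{2J}{\delta},$$

and $\lambda(0,M)>2/\delta$. □

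For example, with α = 1/2 and η = 2 the rule is monotone on four rows and fails on five. Take $\mathbf h=(1,1)^T$ and let $\mathbf W$ have rows $(1,0)$, $(0,1)$ and three copies of $(5/8,3/8)$. Let the corresponding values of $\sqrt{v_f}$ be $23/16,\ 51/16,\ \varepsilon,\ \varepsilon,\ \varepsilon$. As ε ↓ 0, the updated vector tends to $(1/4,9/4)^T$ and $\Delta\to3/4-2\log(4/3)>0$.

**Proposition 3 (Exponential growth).** *For fixed $0<\alpha<1$, as $\eta\downarrow1$,*

$$\Lambda\sim\frac{e^2}{2}\cdot\frac{1-\alpha}{2-\alpha}\cdot\frac{\alpha^{-1/\delta}}{\delta^2},\qquad\delta=1-\frac1\eta .\tag{8}$$

*Proof:* Let δ be small, and put $\rho=\alpha^{-1/\delta}$, $\kappa=(1-\alpha)/(2-\alpha)$ and

$$G(x)=g(x)-(x-1),\qquad \phi(x)=g(x)/x=(\rho/x)^\delta(1-x^{-\alpha}).$$

We have $G(1)=G'(1)=0$. As δ → 0, $G$ tends to $G_0(x)=(x-x^{1-\alpha})/\alpha-(x-1)$, uniformly on bounded subsets of $[0,\infty)$ and in $C^2$ near 1. The limit is strictly convex and positive except at 1, and $G_0''(1)=1-\alpha$.

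*Locating $M$.* Let $(m,M)$ be admissible. Then $G$ is negative somewhere on $[0,M]$, since otherwise $\ell(x)\ge x-1\ge\log x$ on $[m,M]$.

Being a linear combination of four distinct powers, $G$ has at most three positive zeros counted with multiplicity, by Descartes' rule. Two of them are at 1, so $G$ changes sign at most once. Now $G(0)=1$. Also $\phi(\rho/2)>1$ for small δ, because $\rho^{-\alpha}$ is exponentially small, so $G(\rho/2)>0$. Thus $G\ge0$ on $[0,\rho/2]$, and $M>\rho/2$.

For such large $M$ we have $E(M)\ge M^s$ and $J\le\log M+1/\alpha\le2\log M$. Hence

$$\lambda(m,M)\ge M^s/(2\log M).\tag{9}$$

The right side increases with $M$ in this range, and it has order $\rho\delta^{-3}$ at $M=\rho\delta^{-4}$. For the lower bound in (8) we may therefore assume that $M=\rho e^t$ with $-\log2<t\le4\log(1/\delta)$. The estimates below are uniform over such pairs.

*Lower bound.* Fix $X>1$ with $X^{-\alpha}<1-\alpha$, so that $\phi(X)>1$ for small δ. Put $\theta=1-\phi(M)$. Since $\log\phi$ is concave in $\log x$ for $x>1$, we have $\phi\ge\min(1,1-\theta)$ on $[X,M]$. If θ ≤ 0, then $G\ge0$ on $[0,M]$, which is excluded. So

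$$0<\theta\le\delta t+2(2/\rho)^\alpha\le\delta(t+\delta)=o(1).$$

On $[X,M]$ we have $g(x)\ge(1-\theta)(x-1)$. On $[0,X]$, the convergence of $G$ shows that $G(x)+\theta(x-1)$ is eventually positive outside any fixed neighbourhood of 1. Near 1, we bound $G$ below by a quadratic and minimize. Altogether,

$$g(x)\ge(1-\theta)(x-1)-(1+o(1))\frac{\theta^2}{2(1-\alpha)}\qquad\text{on }[0,M].$$

The chord ℓ obeys the same affine bound on $[m,M]$. Moreover,

$$\max_{x>0}\big[\log x-(1-\theta)(x-1)\big]=-\log(1-\theta)-\theta\sim\theta^2/2 .$$

It follows that $J\le(1+o(1))\,\theta^2/(2\kappa)$. Since $E(M)\sim M$,

$$\lambda(m,M)\ge(1-o(1))\,\frac{2\kappa\rho}{\delta^2}\cdot\frac{e^{t+\delta}}{(t+\delta)^2}\ge(1-o(1))\,\frac{e^2\kappa\rho}{2\delta^2}.$$

The last step uses $e^x/x^2\ge e^2/4$ for $x>0$.

*Upper bound.* Take $M=e^2\rho$, so that $\theta=1-\phi(M)\sim2\delta$, and take $m=1-\theta/(1-\alpha)$. The slope of ℓ is $1-\theta+O(1/M)$. Expanding $g(m)$ to second order gives

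$$\ell(1+\theta)=\theta-\theta^2-\frac{\theta^2}{2(1-\alpha)}+o(\theta^2).$$

Hence $J\ge j(1+\theta)\sim\theta^2/(2\kappa)$. As $E(m)+E(M)\sim e^2\rho$, this matches the lower bound. □

For α = 1/2 and η = 1.01 we have $\rho=2^{101}$ and $\phi(\rho/2)=2^{1/101}(1-2^{-50})>1$. The argument leading to (9) applies and gives $\Lambda\ge2^{99}/(200\log2)>10^{27}$, the figure quoted in the introduction.

The remaining parameters need only a familiar rescaling, bounds of the usual Jensen type [2, 5, 8], and small examples.

**Lemma 2 (No cost elsewhere).** *For a standard αβ rule with α ≠ 0 that does not satisfy (5), $F_{\rm u}=F_{\rm w}$.*

*Proof:* If α + β ≠ 0, multiply $v_f$ and row $f$ of $\mathbf W$ by $b_f^{1/(\alpha+\beta)}$. By homogeneity, this absorbs the weights without changing the criterion or the update. From now on let β = −α.

*Case α > 0.* If $s<\alpha$, a single unweighted row gives $\Delta=\log r-g(r)$, which tends to $+\infty$ as $r\to0$. So both numbers equal 1.

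Otherwise, since (5) fails, $s\ge c:=\max(1,\alpha)$. Using $\log R\le R-1$, concavity of ψ and (3), we get

$$\Delta\le\sum\nolimits_{f,k}b_fp_{fk}\big[r_k-1-g(r_k)\big].$$

The quantity $g(r)=r^s\int_1^rx^{-\alpha-1}dx$ is nondecreasing in $s$ and nonincreasing in α. Thus $g(r)\ge(r^c-1)/c\ge r-1$, and both numbers are infinite.

*Case α = −a < 0.* With the same definition of $u_f$, we now have $r_k^s=\sum_fb_fp_{fk}/\sum_fb_fu_fp_{fk}$. The change in $C$, multiplied by $a$, is

$$\Delta'=\sum\nolimits_fb_f\big[u_f(R_f^a-1)/a-\log R_f\big].$$

If $s<a$, one row with $u_1=r^{-s}$ and $r$ large is a counterexample.

If $s\ge c:=\max(1,a)$, bound $(R^a-1)/a$ by the convex function $(R^c-1)/c$. Jensen's inequality gives

$$\Delta'\le\sum\nolimits_{f,k}b_fp_{fk}\big[r_k^{-s}(r_k^c-1)/c-\log r_k\big].$$

This is at most 0, because $r^{-s}(r^c-1)/c\le(1-r^{-c})/c\le\log r$.

If $a\le s<1$, take two unweighted rows $(1-p,p)$ and $(0,1)$, with $u_1=1$ and $u_2=p$. Then $r_1=1$ and $r_2=((1+p)/(2p))^\eta$. As $p\to0$, $R_1$ grows like $p^{1-\eta}$, while the logarithms are $O(\log(1/p))$. So $\Delta'\to+\infty$ and $F_{\rm u}\le2$. The weight of a single row is irrelevant, so again $F_{\rm u}=F_{\rm w}$. □

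Together these results give the following classification.

**Theorem 1 (Cost of removing weights for αβ rules).** *Consider a standard αβ rule with α ≠ 0 and η > 0. Outside the range (5), $F_{\rm u}=F_{\rm w}$. Within it,*

$$F_{\rm w}=2,\qquad F_{\rm u}=\lfloor\Lambda\rfloor+1,$$

*with Λ given by (6), and the rule is monotone for every WNTF model whose slices have effective size at most Λ. Moreover, $\Lambda=2/(1-\alpha)$ if η = 1/α and α ≥ 1/2, and Λ satisfies (8) for fixed α as η ↓ 1.*

For fixed α, the weights in proposition 1(c) have $O(1/\delta)$ binary digits, while $F_{\rm u}=\exp(\Theta(1/\delta))$. So every conversion of weighted counterexamples into unweighted ones must sometimes produce exponentially many rows in the bit length of the weights, even if it may change the data and the rank freely.

In these examples the cost comes from the ratio between the weights. The theorem of [4] also covers nonstandard decompositions $d'=d'_+-d'_-$. For those, the arithmetic of the weights matters too.

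**Theorem 2 (Arbitrary weights and strict monotonicity).** *Let $d(x|y)=(\sqrt x-\sqrt y)^2$ and η = 4.*

*(a) Let $b_1,\dots,b_n$, with $n\ge2$, be positive integers with greatest common divisor 1. There is a continuous positive decomposition for which rule (1) has a counterexample with weights $\mathbf b$ and $K=1$, and $F_{\rm u}=\sum_ib_i$.*

*(b) There is a continuous positive decomposition for which rule (1) is monotone for all weights, and strictly decreases the criterion whenever it changes $\mathbf h$ and the weights are rational. Yet on an instance with weights $(\sqrt2,1)$ it changes $\mathbf h$ and leaves the criterion unchanged.*

*Proof:* *Construction.* Put $c=(1+\sqrt2)/2$ and $z_0=1/(2c)=\sqrt2-1$, so that

$$c(z^2+1)-(z+1)=c(z-z_0)^2.\tag{10}$$

Given $a_1,\dots,a_n\in[-1/4,1/4]$ and $0\le\varepsilon\le1/10$, let $y_i=c+1/2-a_i$. For $x,y>0$ define

$$\xi=\sqrt{xy},\qquad D=\min_i\big(|\xi-1|+|y-y_i|\big),\qquad P=(c-\varepsilon)\xi+3D,\qquad Q=P+\xi-y .$$

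Set $d'_+=P/y$ and $d'_-=Q/y$. Their difference is $1-\xi/y=d'$. The triangle inequality gives

$$1+D\le P\le5(1+D),\qquad (1+D)/10\le Q\le6(1+D).$$

A subscript $f$ will denote evaluation at $(v_f,\hat v_f)$. The numbers $z_k=r_k^{1/4}$ lie in $I=[1/50,6]$ and satisfy

$$\sum\nolimits_fb_fp_{fk}(Q_f-z_kP_f)=0.\tag{11}$$

Call $(\xi,y)=(1,y_i)$ the $i$-th *special point*. When ε = 0, we have $Q-z_0P=a_i$ there.

The divergence in row $f$ changes by $(P_f-Q_f)(R_f-1)+\xi_f(\sqrt{R_f}-1)^2$. By (11), the weighted sum of the first terms is $-\sum_{f,k}b_fp_{fk}P_f(z_k^4-1)(z_k-1)$. Let $\nu_f$ be the probability measure on $I$ that puts mass $p_{fk}$ at $z_k$ for each $k$. Using (10), the criterion changes by $-\sum_fb_fS_f$, where

$$S_f=\int T_f\,d\nu_f+2\xi_fV(\nu_f),$$

$$T_f(z)=(z-1)^2(z+1)\big[c\xi_f(z-z_0)^2+(3D_f-\varepsilon\xi_f)(z^2+1)\big],$$

$$V(\nu)=\Big(\int z^4d\nu\Big)^{1/2}-\int z^2d\nu\ \ge\ \frac{\operatorname{Var}_\nu(z^2)}{72}.$$

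(a) Choose a small $\mathbf a\perp\mathbf b$ such that the only integer vectors orthogonal to $\mathbf a$ are the integer multiples of $\mathbf b$. This is possible because $\gcd(\mathbf b)=1$ and only countably many proper subspaces of $\mathbf b^\perp$ must be avoided.

Take $K=1$, $h_1=1$, $w_{i1}=y_i$ and $v_i=1/y_i$, with weights $\mathbf b$. Then $z_1=(1/2-\varepsilon)/(c-\varepsilon)=z_0+O(\varepsilon)$. For small ε > 0, every $S_i=T_i(z_1)$ is negative. This is a counterexample, and (2) gives $F_{\rm u}\le\sum_ib_i$.

For the converse, suppose that along a sequence ε ↓ 0 there are unweighted counterexamples with a fixed number $F$ of rows and arbitrary ranks. It suffices to show that $F\ge\sum_ib_i$.

Let $U=I\cap[0,1/2]$, which contains $z_0$ in its interior. Since $\xi_f\le1+D_f$, the function $T_f$ can be negative only if $D_f<\varepsilon$ and $|z-z_0|=O(\sqrt\varepsilon)$. Consequently, for small ε,

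$$\int T_f\,d\nu_f\ge-O(\varepsilon)\,\nu_f(U).\tag{12}$$

As $\sum_fS_f<0$, all the terms $\int T_f\,d\nu_f$ and $\xi_fV(\nu_f)$ tend to 0.

Pass to a subsequence on which each $\nu_f$ converges weakly, and each row either has $D_f$ bounded away from 0 or tends to a special point, with index $i(f)$. In the latter case the limit of $\nu_f$ has $V=0$, so it is a point mass. It sits at a zero of the limit of $T_f$, that is, at 1 or at $z_0$. There are thus three kinds of rows.

1. *$D_f$ is bounded away from 0.* Eventually $T_f\ge0$ on $I$, and on $U$ it is at least a positive constant times $1+D_f$. Hence $S_f\ge0$ and $(1+D_f)\,\nu_f(U)\to0$.
2. *The row tends to a special point and $\nu_f$ concentrates at 1.* Then $\nu_f(U)\to0$. Eventually $\nu_f([3/4,6])\ge1/2$, so $V(\nu_f)$ is at least a positive constant times $\nu_f(U)$. By (12), $S_f\ge0$ eventually.
3. *The row tends to a special point and $\nu_f$ concentrates at $z_0$.*

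Since $\sum_fS_f<0$, the set Φ of rows of the third kind is nonempty. Sum (11), with unit weights, over all $k$ with $z_k\in U$, and pass to the limit. Rows of the first two kinds contribute zero, which leaves $\sum_{f\in\Phi}a_{i(f)}=0$. The vector counting the rows of Φ at each special point is therefore a positive integer multiple of $\mathbf b$. Hence $F\ge\sum_ib_i$.

(b) Take $n=2$, $\mathbf a=(1,-\sqrt2)/8$ and ε = 0. Then every $S_f\ge0$, so the rule is monotone for all weights.

Suppose the criterion is unchanged. Then each $\nu_f$ is a point mass, either at 1, or at $z_0$ with the row at a special point. Let Φ be the set of rows of the latter kind. Summing (11) over the $k$ with $z_k=z_0$ gives $\sum_{f\in\Phi}b_fa_{i(f)}=0$. For rational weights this forces Φ to be empty, so all $r_k=1$.

With weights $(\sqrt2,1)$, on the other hand, the rank-one instance used in (a) has $z_1=z_0$ and $S_1=S_2=0$. The update multiplies $h_1$ by $z_0^4\ne1$ and preserves the criterion. □

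Taking $\mathbf b=(q,q+1)$ in part (a) shows that two weights with ratio $1+1/q$ can require exactly $2q+1$ unweighted rows.

## 4. Conclusion

The equivalence of [4] needs its hypothesis at all sizes. Its replication count is attained for every vector of coprime integer weights by a suitable rule, and its passage to irrational weights can lose strict monotonicity. Among standard αβ rules with α ≠ 0, removing weights has a cost only for the generalized IS divergences in the range (5). There we have determined the cost exactly, which also gives sharp size-dependent guarantees for exponents above 1.

All our statements concern a single factor update from an arbitrary starting point. They do not address convergence of the iterates under these larger exponents.

## References

[1] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," in *Advances in Neural Information Processing Systems 13*, 2001, pp. 556–562.

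[2] C. Févotte and J. Idier, "Algorithms for nonnegative matrix factorization with the β-divergence," *Neural Computation*, vol. 23, no. 9, pp. 2421–2456, 2011.

[3] Z. Yang and E. Oja, "Unified development of multiplicative algorithms for linear and quadratic nonnegative matrix factorization," *IEEE Transactions on Neural Networks*, vol. 22, no. 12, pp. 1878–1891, 2011.

[4] A. Ozerov, N. Q. K. Duong, and L. Chevallier, "On monotonicity of multiplicative update rules for weighted nonnegative tensor factorization," in *Proc. NOLTA*, Luzern, 2014.

[5] A. Cichocki, S. Cruces, and S. Amari, "Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization," *Entropy*, vol. 13, pp. 134–170, 2011.

[6] S. Mogami, N. Takamune, D. Kitamura, H. Saruwatari, Y. Takahashi, K. Kondo, H. Nakajima, and N. Ono, "Independent low-rank matrix analysis based on time-variant sub-Gaussian source model," arXiv:1808.08056, 2018.

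[7] J. Hood and A. Schein, "Near-universal multiplicative updates for nonnegative einsum factorization," arXiv:2602.02759, 2026.

[8] Y. Cao, P. P. B. Eggermont, and S. Terebey, "Cross Burg entropy maximization and its application to ringing suppression in image reconstruction," *IEEE Transactions on Image Processing*, vol. 8, no. 2, pp. 286–292, 1999.

[9] R. Badeau, N. Bertin, and E. Vincent, "Stability analysis of multiplicative update algorithms and application to nonnegative matrix factorization," *IEEE Transactions on Neural Networks*, vol. 21, no. 12, pp. 1869–1881, 2010.
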